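# Oracle Complexity of Minimizing a Convex Integral in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many single-scenario subgradient and proximal evaluations are needed to minimize $\int_{[0,1]^s}F(x,\omega)\,d\omega$ to accuracy $\epsilon$ over a Euclidean unit ball of unrestricted dimension. The integrand is convex and Lipschitz in $x$, with a $\nu$-Hölder gradient if $\nu\in(0,1]$; the case $\nu=0$ is the nonsmooth one. Its values have Hölder smoothness $r>0$ in $\omega$. Put $\beta=s/r$ and $\theta=1/(1+\nu)$. For fixed $s,r,\nu$, the deterministic complexity is of order $\epsilon^{-\beta-\theta}$, the product of the costs of quadrature and optimization. The randomized complexity is of order $\epsilon^{-\beta/2-\theta}$ if $\beta\le2\theta$, and of order $\epsilon^{-2\beta/(\beta+2-2\theta)}$ otherwise. For integrands of bounded Hardy–Krause variation, the same estimates hold with $\beta=1$, up to logarithmic factors when $s\ge2$. The main tool is a family of finite sums which are as hard as general ones, although all their terms lie uniformly within $O(\epsilon)$ of one known convex function.

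**Key Words.** Nonsmooth convex optimization, stochastic programming, proximal point method, numerical integration, oracle complexity.

## 1. Introduction

We study the stochastic program

$$\min\Big\{f(x)=\int_\Omega F(x,\omega)\,d\omega:\ x\in B\Big\},\tag{1}$$

where $\Omega=[0,1]^s$, $B$ is the Euclidean unit ball of $\Re^n$, and each $F(\cdot,\omega)$ is convex.

Birge, Qi, and Wei (Ref. 1) analyzed an accelerated proximal method which uses a different approximation $f_k$ of $f$ at each iteration. In their Example 2.2, the integrand has bounded Hardy–Krause variation in $\omega$, and $f_k$ is a $k$-point integration rule. Regularity is thus imposed on the values of $F$ and not on its subgradients. This is appropriate for nonsmooth problems: $|x-\omega|$ is Lipschitz in $\omega$, while its subgradient jumps.

The attraction of such a scheme is that coarse rules are cheap. This raises a question. Can coarse rules do most of the optimization, so that the costs of integration and optimization add? Or must these costs multiply?

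Each cost is understood separately. Bakhvalov (Ref. 2) showed that integrating a function of smoothness $r$ to accuracy $\epsilon$ takes order $\epsilon^{-\beta}$ evaluations, where $\beta=s/r$, or order $\epsilon^{-2\beta/(\beta+2)}$ with randomization; see also Refs. 3–4. Heinrich and Sindambiwe (Ref. 5) showed that multilevel methods are optimal for the randomized approximation of an integral depending smoothly on a low-dimensional parameter.

Woodworth and Srebro (Ref. 6) studied averages of $m$ convex functions with subgradient and proximal oracles. For Lipschitz terms, they proved lower bounds of order $m/\epsilon$ for deterministic methods and, when $m=O(\epsilon^{-2})$, of order $\sqrt m/\epsilon$ for randomized methods. They also treated smooth terms. These bounds do not settle our question. The terms in their examples can differ by a quantity of order one, whereas a regular integrand cannot oscillate that much between neighboring scenarios.

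Similarity of the terms is known to help when it concerns Hessians (Refs. 7–8). Jadbabaie, Makur, and Shah (Ref. 9) used smoothness of the gradient in the data to obtain upper bounds, depending on $n$, for strongly convex problems. We know of no earlier matching bounds for (1) under regularity in $\omega$.

Section 2 defines the problem classes and the complexities $N_{\rm det}(\epsilon)$ and $N_{\rm ran}(\epsilon)$. These count queries in the worst case over all dimensions $n$. The integrand is Lipschitz in $x$, has a $\nu$-Hölder gradient if $\nu>0$, and has Hölder smoothness $r$ in $\omega$. Section 3 gives two algorithms, Section 4 constructs the hard functions, and Section 5 proves that the algorithms are optimal. With $\theta=1/(1+\nu)$, the result is

$$N_{\rm det}(\epsilon)\asymp\epsilon^{-\beta-\theta},\tag{2}$$

$$N_{\rm ran}(\epsilon)\asymp\begin{cases}\epsilon^{-\beta/2-\theta},&\beta\le2\theta,\\ \epsilon^{-2\beta/(\beta+2-2\theta)},&\beta>2\theta.\end{cases}\tag{3}$$

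We point out four consequences.

(i) The factor $\epsilon^{-\theta}$ is the complexity of minimizing a sum of just two functions. Hence, for deterministic methods, the costs multiply. No schedule of coarse and fine rules saves more than a constant factor over $\epsilon^{-\theta}$ applications of the finest rule.

(ii) For $\nu=0$, regularity improves on the order $\epsilon^{-2}$ of stochastic approximation (Ref. 10) if and only if $r>s/2$. For $\nu>0$, as for integration, every $r>0$ gives an improvement.

(iii) For nonsmooth Lipschitz integrands of bounded Hardy–Krause variation, the two complexities are $\epsilon^{-2}$ and $\epsilon^{-3/2}$, up to logarithmic factors when $s\ge2$.

(iv) The two lower bounds of Ref. 6 quoted above remain valid when every term is within $96\epsilon$ of a known convex function on all of $\Re^n$.

## 2. Problem Classes and Oracles

Fix $s\ge1$ and $\nu\in[0,1]$, and put $\theta=1/(1+\nu)$. We always assume the following:

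(A1) For every $\omega$, the function $F(\cdot,\omega)$ is convex and 1-Lipschitz on $\Re^n$. If $\nu>0$, it is differentiable, and
$$\|\nabla_xF(x,\omega)-\nabla_xF(z,\omega)\|\le\|x-z\|^\nu .$$

We also assume one of the next two conditions.

(A2) For every $x\in\Re^n$, the function $F(x,\cdot)$ has continuous partial derivatives up to order $l=\lceil r\rceil-1$. Those of order $l$ are Hölder continuous with exponent $r-l$ and constant 1. In this case, $\beta=s/r$.

(A2)* For every $x\in\Re^n$, the Hardy–Krause variation of $F(x,\cdot)$ is at most 1. In this case, $\beta=1$.

Let $F'(x,\omega)$ be the subgradient of least norm of $F(\cdot,\omega)$ at $x$, and let
$$\Delta(x)=f(x)-\min_Bf.$$
The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $s,r,\nu$.

A *query* consists of a point $\omega\in\Omega$ and a proper lower semicontinuous strongly convex function $\psi$. The *answer* is the point

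$$p=\operatorname{argmin}\{F(x,\omega)+\psi(x):x\in\Re^n\},\tag{4}$$

together with the germ of $F$ at $(p,\omega)$. The germ contains all local information, including every existing derivative in either variable.

The lower bounds hold for this strong oracle. The algorithms use only two special cases. A *subgradient query* takes $\psi$ to be the indicator of $\{y\}$ and reads $F'(y,\omega)$. A *proximal query* takes $\psi(x)=\|x-y\|^2/(2\lambda)$ and reads $p$.

A deterministic method makes at most $N$ queries, each chosen as a function of the earlier answers, and returns $\hat x\in B$. A randomized method is a random choice among such methods. We denote by $N_{\rm det}(\epsilon)$ the least $N$ such that, for every $n$, some deterministic method achieves $\Delta(\hat x)\le\epsilon$ on the whole class. We define $N_{\rm ran}(\epsilon)$ in the same way, with $E\Delta(\hat x)\le\epsilon$. Only queries are counted.

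We recall the integration rules that we need. Under (A2), divide $\Omega$ into $q^s$ equal cubes. In each cube, take the tensor Gauss–Legendre grid with $\lceil r\rceil$ points per axis. Let $\omega_1,\dots,\omega_m$ be all the nodes, and let $P_j$ be the piecewise Lagrange basis functions. Then $\sum_j|P_j(\omega)|\le C$. The weights $w_j=\int_\Omega P_j$ lie in $(0,C/m]$ and sum to one. By Taylor's theorem, the function
$$D(x,\omega)=F(x,\omega)-\sum_jP_j(\omega)F(x,\omega_j)$$
satisfies

$$|D(x,\omega)|\le Cm^{-1/\beta},\qquad x\in\Re^n,\ \omega\in\Omega.\tag{5}$$

Thus, for $0<\tau\le1/2$, a rule with $m=O(\tau^{-\beta})$ nodes gives

$$\sup_x\Big|f(x)-\sum_jw_jF(x,\omega_j)\Big|\le\tau.\tag{6}$$

Under (A2)*, Hammersley points and the Koksma–Hlawka inequality give (6) with $w_j=1/m$ and $m=O(\tau^{-1}\log^{s-1}(1/\tau))$; see Ref. 4.

## 3. Two Multistage Algorithms

Let $\mu$ be Lebesgue measure on $\Omega$ or a finitely supported probability measure. Write
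$$f_\mu=\int F(\cdot,\omega)\,d\mu,\qquad \Delta_\mu=f_\mu-\min_Bf_\mu .$$
The first estimate below is the familiar way of treating a Hölder gradient as an inexact Lipschitz gradient (Ref. 11).

**Lemma 3.1.** Suppose that (A1) holds. Let $\tau>0$ and $L=8\tau^{1-2\theta}$. For all $x,z\in\Re^n$,

$$0\le F(z,\omega)-F(x,\omega)-F'(x,\omega)^T(z-x)\le2\|z-x\|^{1/\theta}\le(L/2)\|z-x\|^2+\tau.\tag{7}$$

For all $x,z\in B$,

$$\int\|F'(x,\omega)-F'(z,\omega)\|^2d\mu\le4L[\Delta_\mu(x)+\Delta_\mu(z)+2\tau].\tag{8}$$

**Proof.** We suppress $\omega$, and put $t=\|z-x\|$. By convexity, the second member of (7) lies between 0 and $[F'(z)-F'(x)]^T(z-x)\le2t^{1/\theta}$. If $t\le(\tau/2)^\theta$, then $2t^{1/\theta}\le\tau$. Otherwise,
$$2t^{1/\theta}\le2(\tau/2)^{1-2\theta}t^2\le(L/2)t^2 .$$
This proves (7).

Let $y=(x+z)/2$. The function $F(\cdot)-F'(y)^T(\cdot)$ is minimized at $y$. Estimating its value at $x-[F'(x)-F'(y)]/L$ by (7), we get
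$$\|F'(x)-F'(y)\|^2\le2L[F(x)-F(y)-F'(y)^T(x-y)+\tau].$$
The same holds with $z$ in place of $x$. The linear terms cancel on addition, so
$$\|F'(x)-F'(z)\|^2\le4L[F(x)+F(z)-2F(y)+2\tau].$$
Integrate, and use $f_\mu(y)\ge\min_Bf_\mu$. □

The first algorithm smooths each scenario around its current subgradient, as in the method of multipliers (Ref. 12). Smoothing in stages also appears in Refs. 6 and 13.

**Algorithm 3.1.** Multistage Proximal Algorithm.

Step 0. Put $x_0=0$ and $k=0$.

Step 1. Put $\tau=2^{-k}/20$, $L=8\tau^{1-2\theta}$, and $\lambda=1/(16L)$. Take a rule from Section 2 satisfying (6). Compute $u_j=F'(x_k,\omega_j)$, and define
$$\tilde F_j(x)=\min_z\{F(z,\omega_j)+u_j^T(x-z)+\|x-z\|^2/(2\lambda)\},\qquad\tilde f=\sum_jw_j\tilde F_j.$$

Step 2. Find $x_{k+1}\in B$ with $E[\tilde f(x_{k+1})-\min_B\tilde f]\le\tau$.

Step 3. Replace $k$ by $k+1$ and repeat from Step 1.

**Theorem 3.1.** Suppose that (A1) and either (A2) or (A2)* hold. Then Algorithm 3.1 gives $E\Delta(x_k)\le2^{-k}$. A stage with $m$ nodes can be performed deterministically with $O(m\tau^{-\theta})$ queries, or by a randomized method with $O(m+\sqrt m\,\tau^{-\theta})$ queries.

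**Proof.** We have $\Delta(x_0)\le1$. Assume that $E\Delta(x_k)\le2^{-k}=20\tau$, and let $\mu$ be the measure of the rule. By (6), $|\Delta_\mu-\Delta|\le2\tau$, so $E\Delta_\mu(x_k)\le22\tau$.

In the definition of $\tilde F_j$, take $z=x$ for an upper bound, and use the subgradient inequality at $x$ for a lower bound. This gives
$$0\le F(x,\omega_j)-\tilde F_j(x)\le(\lambda/2)\|F'(x,\omega_j)-u_j\|^2 .$$
Hence, by (8),

$$0\le f_\mu(x)-\tilde f(x)\le[\Delta_\mu(x)+\Delta_\mu(x_k)+2\tau]/8,\qquad x\in B.\tag{9}$$

Since $\min_B\tilde f\le\min_Bf_\mu$, Step 2 and (9) yield
$$7E\Delta_\mu(x_{k+1})\le E\Delta_\mu(x_k)+10\tau\le32\tau .$$
Therefore $E\Delta(x_{k+1})\le10\tau=2^{-k-1}$.

It remains to implement Step 2. Each $\tilde F_j$ is convex, with the $(1/\lambda)$-Lipschitz gradient $u_j+(x-p)/\lambda$. Here $p$ is the answer to one proximal query at $y=x+\lambda u_j$. Nesterov's method on $B$ (Ref. 14) needs $O((\lambda\tau)^{-1/2})=O(\tau^{-\theta})$ gradients of $\tilde f$. This proves the deterministic bound.

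For the randomized bound, we use Theorem 2.1 of Ref. 15. It concerns the average of $m$ convex functions with $L'$-Lipschitz gradients, plus a known $\sigma$-strongly convex term. It states that the expected optimality gap can be reduced by any fixed factor with $O(m+\sqrt{mL'/\sigma})$ component gradients.

Apply it to the functions $mw_j\tilde F_j$, for which $L'=C/\lambda$. Take the known term to be $(\tau/2)\|x\|^2$ on $B$ and $+\infty$ elsewhere. By (9),
$$\min_B\tilde f\ge\min_Bf_\mu-[\Delta_\mu(x_k)+2\tau]/8 .$$
So the expected gap of $x_k$ in the regularized problem is at most $26\tau$. Reducing this to $\tau/2$ accomplishes Step 2. □

When $\beta$ is large, a rule satisfying (6) is too expensive. The second algorithm instead estimates one subgradient per stage, with the interpolant as a control variate (Ref. 2). It then takes variance-reduced steps of the kind used in Refs. 16–17. Put
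$$D'(x,\omega)=F'(x,\omega)-\sum_jP_j(\omega)F'(x,\omega_j).$$
All the points $\xi_i,\xi'_t$ below are new independent uniform samples from $\Omega$.

**Algorithm 3.2.** Multistage Control Variate Algorithm.

Step 0. Put $x_0=0$ and $k=0$.

Step 1. Define $\tau$ and $L$ as in Algorithm 3.1. Take the interpolation scheme of Section 2 with the least $m\ge C\tau^{-2\beta/(\beta+2-2\theta)}$. Compute
$$v=\sum_jw_jF'(x_k,\omega_j)+(1/m)\sum_{i=1}^mD'(x_k,\xi_i).$$

Step 2. Put $\gamma=1/(36L)$, $T=\lceil2/(\gamma\tau)\rceil$, and $z_0=x_k$. For $0\le t<T$, let $z_{t+1}$ be the projection onto $B$ of
$$z_t-\gamma[F'(z_t,\xi'_t)-F'(x_k,\xi'_t)+v].$$
Put $x_{k+1}=(z_1+\dots+z_T)/T$.

Step 3. Replace $k$ by $k+1$ and repeat from Step 1.

**Theorem 3.2.** Suppose that (A1) and (A2) hold, with $\beta\ge2\theta$, and that the constant in Step 1 is large enough. Then Algorithm 3.2 gives $E\Delta(x_k)\le2^{-k}$, and a stage uses $O(\tau^{-2\beta/(\beta+2-2\theta)})$ subgradient queries.

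**Proof.** By (7) and the bound on $\sum_j|P_j|$,
$$|D(z,\omega)-D(x,\omega)-D'(x,\omega)^T(z-x)|\le C\|z-x\|^{1/\theta}.$$
Take $z-x$ of length $m^{-\theta/\beta}$ in the direction of $D'(x,\omega)$. Then (5) gives
$$\|D'(x,\omega)\|\le Cm^{-(1-\theta)/\beta}.$$
Let $f'(x)=\int_\Omega F'(x,\omega)\,d\omega$ and $b=v-f'(x_k)$. Given $x_k$, the estimate $v$ is unbiased. Thus
$$E\|b\|^2\le Cm^{-1-2(1-\theta)/\beta}\le\tau^2 .$$

Write the direction in Step 2 as $f'(z_t)+b+\zeta_t$. Conditionally on the past, $\zeta_t$ has mean zero. By (8), its conditional second moment is at most $4L[\Delta(z_t)+\Delta(x_k)+2\tau]$.

Let $x^*$ solve (1), and put $R_t=\|z_t-x^*\|^2$. Using (7), convexity, and the projection inequality, we obtain
$$\begin{aligned}\Delta(z_{t+1})&\le f'(z_t)^T(z_{t+1}-x^*)+(L/2)\|z_{t+1}-z_t\|^2+\tau\\&\le\frac{R_t-R_{t+1}}{2\gamma}-\frac{\|z_{t+1}-z_t\|^2}{4\gamma}-(b+\zeta_t)^T(z_{t+1}-x^*)+\tau\\&\le\frac{R_t-R_{t+1}}{2\gamma}-\zeta_t^T(z_t-x^*)+\gamma\|\zeta_t\|^2+2\|b\|+\tau.\end{aligned}$$
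Let $A=T^{-1}\sum_{t=1}^TE\Delta(z_t)$. Averaging, with $R_0\le4$ and $4\gamma L=1/9$, gives
$$A\le4\tau+[A+2E\Delta(x_k)+2\tau]/9 .$$
If $E\Delta(x_k)\le20\tau$, then $E\Delta(x_{k+1})\le A\le10\tau$. The error estimate follows by induction.

A stage uses $2m+2T$ queries. Here $T=O(\tau^{-2\theta})$, and $2\theta\le2\beta/(\beta+2-2\theta)$ because $\beta\ge2\theta$. □

## 4. Uniformly Close Hard Functions

We start from a chain of the type used in Refs. 6–7. Its minimizer is a normalized sum of hidden orthonormal vectors, which can only be discovered one at a time.

The new step is to choose these vectors along a path in a fixed tree. Then *every* chain in the family is small at the minimizer of *every other* chain. We can therefore take the upper envelope of the whole family, lower it by a constant, and use it as a common floor. This makes all the functions uniformly close, preserves their designated minimizers, and reveals nothing about the path.

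Let $K\ge1$ and $d\ge100K^6$ be integers. Let $X=(\Re^d)^K$, viewed as the orthogonal sum of $K$ blocks. A *word* is a finite sequence of letters from $\{1,\dots,d\}$.

**Lemma 4.1.** To each word $w$ of length $i\in\{1,\dots,K\}$, one can assign a unit vector $e_w$ in the $i$th block so that:

(I) for each word of length less than $K$, including the empty word, the vectors of its $d$ one-letter extensions are orthonormal;

(II) $|e_w^Te_{w'}|\le1/K$ whenever $w\ne w'$.

**Proof.** Choose the bases in (I) independently and uniformly. Two vectors in the same block but in different bases are independent and uniform on the sphere. By the standard bound for spherical caps, they violate (II) with probability at most $2\exp(-d/(2K^2))$. There are at most $Kd^{2K}$ such pairs, and
$$\log(2Kd^{2K})\le4K\sqrt d<d/(2K^2).$$
So some choice satisfies (II). □

Fix such vectors. A *path* $\pi$ is a word of length $K$, and $\pi|i$ is its prefix of length $i$. Put $\eta=1/(8K)$ and $t_0^\pi=1$. For $1\le i\le K$ and $x\in X$, define
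$$t_i^\pi(x)=\sqrt K\,e_{\pi|i}^Tx,\qquad \ell_i^\pi(x)=\max\{0,\ t_{i-1}^\pi(x)-t_i^\pi(x)-2\eta\}.$$
Define also
$$x^\pi=K^{-1/2}\sum_{i=1}^Ke_{\pi|i},\qquad G(x)=\max_\pi\sum_{i=1}^K\ell_i^\pi(x),$$

$$g_1(x)=\max\{0,\ G(x)-3,\ 3K(\|x\|-1)\}.\tag{10}$$

Note that $\|x^\pi\|=1$ and that $g_1$ does not depend on a path.

**Lemma 4.2.** The following statements hold.

(I) Each sum $\sum_{i\in S}\ell_i^\pi$, with $S\subset\{1,\dots,K\}$, is convex and $K$-Lipschitz. The function $g_1$ is convex and $3K$-Lipschitz.

(II) If $\|x\|>2$, then $g_1(x)\ge\max\{G(x),3\}$.

(III) For every path $\pi$, we have $g_1(x^\pi)=0$ and $\ell_i^\pi(x^\pi)=0$ for all $i$.

**Proof.** The sum in (I) is a maximum of affine functions with gradients $\sqrt K\sum_ic_ie_{\pi|i}$, where $c_i\in\{-1,0,1\}$. These have norm at most $K$, which proves (I).

It follows that $G(x)\le1+K\|x\|$. For $\|x\|>2$, both this bound and the number 3 are at most $3K(\|x\|-1)$. This proves (II).

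For (III), note first that $t_i^\pi(x^\pi)=1$ for all $i$, so $\ell_i^\pi(x^\pi)=0$. Let another path $\pi'$ share exactly its first $i_0$ letters with $\pi$. Then $t_i^{\pi'}(x^\pi)=1$ for $i\le i_0$, and $|t_i^{\pi'}(x^\pi)|\le1/K$ for $i>i_0$. Consequently,
$$\sum_i\ell_i^{\pi'}(x^\pi)\le(1+1/K)+(K-1)(2/K)\le3 .$$
Thus $G(x^\pi)\le3$, and $g_1(x^\pi)=0$. □

For $0\le i\le K$, call $x$ *$(\pi,i)$-quiet* if either $\|x\|>2$, or $|t_l^\pi(x)|<\eta$ for all $l>i$.

**Lemma 4.3.** The following statements hold.

(I) Fix $x$ and $\pi|i$, and choose the other letters of $\pi$ independently and uniformly. Then $x$ fails to be $(\pi,i)$-quiet with probability at most $256K^3/d$.

(II) If $x$ is $(\pi,i)$-quiet and $i+1\notin S$, then, in a neighborhood of $x$,
$$\max\Big\{g_1,\sum_{l\in S}\ell_l^\pi\Big\}=\max\Big\{g_1,\sum_{l\in S,\ l\le i}\ell_l^\pi\Big\}.$$
The right-hand side depends on $\pi$ only through $\pi|i$.

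(III) If $x$ is $(\pi,i)$-quiet and $i<K$, then $\max\{g_1(x),\sum_{l=1}^K\ell_l^\pi(x)\}\ge1/2$.

**Proof.** If $\|x\|>2$, all three statements follow from the definition and Lemma 4.2(II). Suppose that $\|x\|\le2$, and let $x_{(l)}$ be its $l$th block.

Given $\pi|(l-1)$, the vector $e_{\pi|l}$ is uniform in an orthonormal basis. Hence $E\,t_l^\pi(x)^2=K\|x_{(l)}\|^2/d$ for $l>i$. Chebyshev's inequality and summation over $l$ bound the probability in (I) by $4K/(d\eta^2)=256K^3/d$.

In (II), each $l\ge i+2$ satisfies $t_{l-1}^\pi(x)-t_l^\pi(x)<2\eta$. So $\ell_l^\pi$ vanishes near $x$, and the term $l=i+1$ is absent by assumption.

In (III), telescoping gives $\sum_l\ell_l^\pi(x)\ge1-t_K^\pi(x)-2K\eta\ge5/8$. □

## 5. Lower Bounds and Optimality

We first turn a family of uniformly close functions into a regular integrand. Let $m$ be even, and partition $\Omega$ into $m$ congruent boxes, called *cells*. Fix a $C^\infty$ function $\varphi\ge0$ with compact support in the open unit cube, maximum 1, and integral $1/2$. Let $\varphi_j$ be its rescaled copy in cell $j$.

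Under (A2), the cells are cubes, and $m=q^s$ with $q$ even. Under (A2)*, we carry out the construction in the first coordinate only, so the cells are slabs and any even $m$ is allowed.

Let $0<a\le1$ and $\rho=a^\theta$. For a convex Lipschitz function $H$, put

$$\bar H(x)=a\min_z\{H(z)+\|z-x\|^2/(2\rho^2)\}.\tag{11}$$

Suppose that

$$g,H_1,\dots,H_m\text{ are convex and }1/(4\rho)\text{-Lipschitz},\qquad0\le g\le H_j\le g+3.\tag{12}$$

Define

$$F(x,\omega)=\bar g(x)+\sum_{j=1}^m\varphi_j(\omega)[\bar H_j(x)-\bar g(x)].\tag{13}$$

**Lemma 5.1.** Under (12), the integrand (13) satisfies (A1), and

$$f=\bar g/2+\frac1{2m}\sum_j\bar H_j,\qquad 0\le\bar g\le\bar H_j,\qquad a(H_j-1/32)\le\bar H_j\le aH_j.\tag{14}$$

There is a constant $c_0\in(0,1]$ such that $F$ also satisfies (A2), respectively (A2)*, whenever $a\le c_0m^{-1/\beta}$.

**Proof.** The operation (11) is a multiple of a Moreau envelope. It preserves order, and adding a constant to $H$ adds $a$ times that constant to $\bar H$. For a $\Lambda$-Lipschitz function, it gives $a(H-\rho^2\Lambda^2/2)\le\bar H\le aH$. This proves (14), and also $0\le\bar H_j-\bar g\le3a$.

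The functions $\bar g,\bar H_j$ are convex. Their gradients have norm at most $a/(4\rho)\le1$ and are $(a/\rho^2)$-Lipschitz. At two points a distance $t$ apart, the gradients therefore differ by at most
$$(a/\rho)\min\{1,t/\rho\}\le a\rho^{-1-\nu}t^\nu=t^\nu .$$
Each $F(\cdot,\omega)$ is a convex combination of these functions, so (A1) holds.

The $\varphi_j$ have disjoint supports. By scaling, the Hölder seminorm, respectively the variation, of $\sum_jc_j\varphi_j$ is at most $Cm^{1/\beta}\max_j|c_j|$. The last assertion follows. □

Regard $g$ as fixed. The answer to a query $(\omega,\psi)$ with $\omega$ in cell $j$ then depends only on $H_j$. Let $p$ be the point (4). We call the minimizer $z$ in the definition of $\bar H_j(p)$ the *probe point* of the query.

**Lemma 5.2.** The answer is unchanged if $H_j$ is replaced by a convex Lipschitz function $H$ which agrees with $H_j$ near the probe point.

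**Proof.** The minimizer in (11) depends continuously on $x$. So, for $x$ near $p$, the minimizer for $H_j$ is a local minimizer for $H$, and hence a global one. Thus $\bar H=\bar H_j$ near $p$. It follows in the same way that $p$ still solves (4). The germ at $(p,\omega)$ is also unchanged. □

The next two proofs run a method on simulated answers; we let it act arbitrarily if these are inconsistent. The division into phases in the first proof, and into independent pairs in the second, follows Ref. 6.

**Proposition 5.1.** Suppose that $12K\rho\le1$, and let $N=mK/2$. In dimension $n=Kd$, with $d=1024(N+1)K^6$, every deterministic method with $N$ queries has $\Delta(\hat x)>a/32$ for some integrand of the form (12)–(13).

**Proof.** We take
$$g=g_1,\qquad H_j=\max\Big\{g_1,\sum_{l\in S_j}\ell_l^\pi\Big\},$$
where $\pi$ and the sets $S_j$ are to be chosen. By (10) and Lemma 4.2, condition (12) holds and all these functions vanish at $x^\pi$. Hence $\min_Bf=0$.

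Choose $\pi$ uniformly, and divide the queries into $K$ phases of length $m/2$. During phase $i$, answer a query in cell $j$ as though $S_j$ were $S_j\cap\{1,\dots,i-1\}$. At the end of that phase, put $i$ into $S_j$ exactly when cell $j$ was not queried during the phase. Each $i$ then belongs to at least $m/2$ of the sets.

By induction, all queries, answers, and probe points through phase $i$ depend only on $\pi|(i-1)$. The output $\hat x$ depends only on $\pi|(K-1)$. By Lemma 4.3(I), with probability at least $3/4$, every probe point of every phase $i$ is $(\pi,i-1)$-quiet, and $\hat x$ is $(\pi,K-1)$-quiet. Fix such a path and the resulting sets $S_j$.

If cell $j$ is queried in phase $i$, then $i\notin S_j$. Lemmas 4.3(II) and 5.2 show that the simulated answer is the true answer for the final integrand. So the method does return $\hat x$ on this integrand. By Lemma 4.3(III),
$$\frac1m\sum_jH_j(\hat x)\ge\max\Big\{g_1(\hat x),\frac12\sum_l\ell_l^\pi(\hat x)\Big\}\ge\frac14 .$$
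Now (14) gives $\Delta(\hat x)\ge(a/2)(1/4-1/32)>a/32$. □

**Proposition 5.2.** Suppose that $12K\rho\sqrt m\le1$, and let $M=m/2$ and $N=\lfloor MK/2\rfloor$. In dimension $n=MKd$, with $d=1024(N+M)K^6$, every randomized method with $N$ queries has $E\Delta(\hat x)>a/32$ for some integrand of the form (12)–(13).

**Proof.** Write $x=(x^1,\dots,x^M)\in X^M$, and choose independent uniform paths $\pi_1,\dots,\pi_M$. Label the cells by pairs $(b,S)$, where $1\le b\le M$ and $S$ is the set of odd, or the set of even, integers in $\{1,\dots,K\}$. Put
$$g(x)=\max_bg_1(\sqrt M\,x^b),\qquad H_{b,S}(x)=\max\Big\{g(x),\sum_{l\in S}\ell_l^{\pi_b}(\sqrt M\,x^b)\Big\}.$$
These functions are $3K\sqrt M$-Lipschitz and satisfy (12). They all vanish at the unit vector $(x^{\pi_1},\dots,x^{\pi_M})/\sqrt M$. By averaging, it suffices to bound the mean error of a deterministic method over the paths.

Keep a counter $i_b$ for each $b$, initially zero. On a query in cell $(b,S)$, first increase $i_b$ by one if $i_b+1\in S$. After this, $i_b+1\notin S$ in either case. Then answer as though $S$ were $S\cap\{1,\dots,i_b\}$.

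This simulation reads only the prefixes $\pi_b|i_b$. Given the letters read so far, the other letters are independent and uniform. Consider the event that both of the following hold:

(a) at each query in a cell $(b,S)$, with probe point $z$, the point $\sqrt M\,z^b$ is $(\pi_b,i_b)$-quiet;

(b) at the end, $\sqrt M\,\hat x^b$ is $(\pi_b,i_b)$-quiet for every $b$.

By Lemma 4.3(I), this event has probability at least $3/4$. On it, the simulated and true runs coincide, by Lemmas 4.3(II) and 5.2.

The final counters sum to at most $MK/2$. So at least $M/2$ indices $b$ have $i_b<K$. For each of these, Lemma 4.3(III) shows that the two values $H_{b,S}(\hat x)$ sum to at least $1/2$. The average of all $m$ values is therefore at least $1/8$. By (14), the mean error is at least
$$(3/4)(a/2)(1/8-1/32)>a/32 .\qquad\square$$

For large $\beta$, it is enough to hide one sign in each cell.

**Proposition 5.3.** Suppose that $\rho\sqrt m\ge1$. In dimension $n=m$, every randomized method with at most $m/4$ queries has
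$$E\Delta(\hat x)\ge a^{1-\theta}/(16\sqrt m)$$
for some integrand of the form (12)–(13).

**Proof.** Let $\Lambda=1/(4\rho)$, and let $\sigma$ be uniform in $\{-1,1\}^m$. Writing $x(j)$ for the $j$th coordinate, put
$$g(x)=\max\{0,\Lambda\|x\|_\infty-1\},\qquad H_j(x)=\max\{g(x),1+\Lambda\sigma_jx(j)\}.$$
Then (12) holds. Applying (11) to the affine function gives
$$\bar H_j(x)\ge a[1+\Lambda\sigma_jx(j)-1/32].$$
Equality holds at $x^*=-\sigma/\sqrt m$. To see this, obtain $z$ from $x^*$ by subtracting $\rho\sigma_j/4$ from coordinate $j$. Since $\Lambda\|z\|_\infty\le5/16$, we have $H_j(z)=1+\Lambda\sigma_jz(j)$, and this $z$ attains the bound in (11). Also, $\bar g(x^*)=0$. Therefore,
$$\Delta(x)\ge f(x)-f(x^*)\ge\frac{a\Lambda}{2m}(\sigma^Tx+\sqrt m).$$

Fix a deterministic method, and reveal $\sigma_j$ whenever cell $j$ is queried. The unrevealed signs have conditional mean zero, and at most $m/4$ signs are revealed. Since $\|\hat x\|\le1$, we get $E\,\sigma^T\hat x\ge-\sqrt m/2$. The assertion follows by averaging. □

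We can now prove the main result.

**Theorem 5.1.** Fix $s\ge1$, $r>0$, and $\nu\in[0,1]$, and let $\epsilon\to0$.

(I) For the class defined by (A1) and (A2), the estimates (2) and (3) hold.

(II) For the class defined by (A1) and (A2)*,
$$c\,\epsilon^{-1-\theta}\le N_{\rm det}(\epsilon)\le C\epsilon^{-1-\theta}\log^{s-1}(1/\epsilon),$$
$$c\,\epsilon^{-1/2-\theta}\le N_{\rm ran}(\epsilon)\le C\epsilon^{-1/2-\theta}\log^{s-1}(1/\epsilon).$$

The upper bounds use only subgradient and proximal queries. The lower bounds hold in a dimension bounded by a polynomial in $1/\epsilon$.

**Proof.** For the upper bounds, stop at the first $k$ with $2^{-k}\le\epsilon$. Use Algorithm 3.2 in the randomized case with $\beta>2\theta$, and Algorithm 3.1 otherwise. Under (A2)*, we always have $\beta=1\le2\theta$. When $\beta\le2\theta$, we have $\tau^{-\beta}\le\tau^{-\beta/2-\theta}$. Summing the geometrically growing bounds of Theorems 3.1 and 3.2 gives the stated estimates.

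For the lower bounds, first put $a=32\epsilon$. Let $m$ be the largest admissible number of cells not exceeding $\min\{c_0^\beta,1/144\}\,a^{-\beta}$. Then $m\asymp\epsilon^{-\beta}$, and Lemma 5.1 places the integrands (13) in the class.

Proposition 5.1, with $K=\lfloor1/(12\rho)\rfloor$, gives
$$N_{\rm det}(\epsilon)>mK/2\ge c\,\epsilon^{-\beta-\theta}.$$

If $\beta\le2\theta$, then $m\le\rho^{-2}/144$. So $K=\lfloor1/(12\rho\sqrt m)\rfloor$ is at least one, and Proposition 5.2 gives
$$N_{\rm ran}(\epsilon)>mK/4\ge c\sqrt m/\rho\ge c\,\epsilon^{-\beta/2-\theta}.$$

If $\beta>2\theta$, we choose the parameters differently. For a large admissible $m$, put $a=c_0m^{-1/\beta}$. Then $\rho\sqrt m=c_0^\theta m^{1/2-\theta/\beta}\ge1$. By Proposition 5.3, the error after $m/4$ queries is at least $c\,m^{-1/2-(1-\theta)/\beta}$. This exceeds $\epsilon$ for a suitable $m\asymp\epsilon^{-2\beta/(\beta+2-2\theta)}$.

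In all three cases, the dimension specified in the proposition is polynomial in $1/\epsilon$. □

The construction also strengthens the lower bounds of Ref. 6 for convex finite sums.

**Corollary 5.1.** Let $m$ be even, and let $\epsilon>0$ be small enough. Consider minimizing over $B$ the average of $m$ functions $f_j$, each satisfying the conditions in (A1) and queried individually as in (4). Suppose that the method is given a convex function $\bar g$ with
$$\bar g\le f_j\le\bar g+96\epsilon\quad\text{on }\Re^n,\qquad j=1,\dots,m.$$
In the worst case over $n$, $\bar g$, and the $f_j$, accuracy $\epsilon$ requires at least $c\,m\,\epsilon^{-\theta}$ deterministic queries. If $m\le c\,\epsilon^{-2\theta}$, it requires at least $c\sqrt m\,\epsilon^{-\theta}$ randomized queries.

**Proof.** Use Propositions 5.1 and 5.2 with $m$ slabs, $a=32\epsilon$, the largest permitted $K$, and $f_j=\bar H_j$. The function $\bar g$ does not depend on the paths or on the sets $S_j$. A query to $f_j$ is simulated by a query to (13) at a point where $\varphi_j=1$. Finally, $f\le m^{-1}\sum_jf_j$, and both sides have minimum zero on $B$. So the error in the finite sum is at least the error in (1). □

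**Remark 5.1.** For an average of two functions, Algorithm 3.1 can use the exact two-point rule. Together with Corollary 5.1, this shows that the deterministic complexity of that problem is of order $\epsilon^{-\theta}$. This justifies reading (2) as a product for every $\nu\in[0,1]$.

**Remark 5.2.** The dimension must grow for (2) to hold. Under (A1) and (A2), the center-of-gravity method (Ref. 10), applied to a rule satisfying (6), uses $O(n\epsilon^{-\beta}\log(1/\epsilon))$ queries.

**Remark 5.3.** We have not determined the logarithmic factors in Theorem 5.1(II) for $s\ge2$. We also make no claim of optimality for smaller classes in which the derivatives of $F$ with respect to $x$ are themselves regular in $\omega$.
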